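# Raising the order of observer-based predictors for disturbed LTI systems: A cut-off frequency set by the system zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The future state of a disturbed LTI system can be predicted with a Luenberger observer of the state, the disturbance and its first $r$ derivatives. A band-limited disturbance admits every $r$, so one may ask whether the prediction error can be removed by raising the order. This note studies that question for multivariable systems with an exact model, noise-free measurements and an observable augmented state. There is a cut-off frequency, common to all horizons: the least modulus of a zero that either lies on the imaginary axis or is a right-half-plane blocking zero. For bandwidths strictly below it, suitable gains make the worst-case steady-state error decay geometrically in $r$, with all observer poles in a fixed finite set. Strictly above it, the error is bounded away from zero over all orders and stabilizing gains. If the bandwidth exceeds the modulus of a right-half-plane blocking zero, every design with a fixed decay rate diverges geometrically. One dummy disturbance channel removes the limitation due to such zeros.

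## 1. Introduction

Consider the LTI system

$$
\begin{aligned}
\dot x(t)&=Ax(t)+B_uu(t-h)+B\omega(t),\\
y(t)&=Cx(t)+D\omega(t),
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$ is the state, $u$ a known input with delay $h\ge0$, $\omega\in\mathbb R^q$ an unknown disturbance and $y\in\mathbb R^p$ the measurement. The task is to predict $x(t+T)$ for a given horizon $T\ge0$.

Such predictions are the basis of input-delay compensation. Léchappé et al. (2015) and Sanz et al. (2016) gave predictors that account for the disturbance. Castillo and García (2021) improved on them with the high-order observer

$$
\begin{aligned}
\dot{\hat\eta}(t)&=(\bar A-L\bar C)\hat\eta(t)+\bar B_uu(t-h)+Ly(t),\\
\hat x(t+T)&=K(T)\hat\eta(t)+\int_t^{t+T}e^{A(t+T-\tau)}B_uu(\tau-h)\,d\tau .
\end{aligned}\tag{2}
$$

Here $\hat\eta$ estimates $\eta\triangleq\mathrm{col}(x,\omega,\dots,\omega^{(r)})$, $L$ is a free gain, $\bar B_u\triangleq\mathrm{col}(B_u,0)$, and

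$$
\bar A\triangleq\begin{bmatrix}A&B\Pi\\0&\Psi\end{bmatrix},\quad
\Psi\triangleq\begin{bmatrix}0&I_{rq}\\0&0\end{bmatrix},\quad
\Pi\triangleq[I_q\ \ 0],\quad
\bar C\triangleq[C\ \ D\Pi],\quad
K(\tau)\triangleq[I_n\ \ 0]e^{\bar A\tau}.
$$

They fix $r$ and design $L$ by LMIs. The disturbance in their example is a sinusoid, which meets their smoothness assumption for every $r$. The part of the error that they attribute to the unknown future then vanishes factorially as $r\to\infty$. The observation error also changes with $r$, however. For which systems, and up to which frequency, can the *total* error be made arbitrarily small?

Earlier results suggest two different answers. Exact estimation under arbitrary unknown inputs requires stable zeros (Hautus, 1983). On the other hand, band-limited signals are predictable, even through an anticausal filter (Dokuchaev, 2007), so unstable zeros cause no loss of information here.

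This note shows that neither answer describes (2). Assume that the model and measurements are exact and that $(\bar A,\bar C)$ is observable. A zero is *blocking* if it suppresses the transmission from $\omega$ to $y$ in every direction. Let $\Omega_*$ be the least modulus of an imaginary-axis zero or a right-half-plane blocking zero. For disturbances of bandwidth $\Omega$, the worst-case steady-state error behaves as follows.

- If $\Omega>\Omega_*$, it has a positive lower bound, valid for all $r$ and all stabilizing $L$. If $\Omega$ exceeds the modulus of a right-half-plane blocking zero, it grows geometrically in $r$ for all gains with a fixed decay rate (Theorem 1).
- If $\Omega<\Omega_*$, it decays geometrically in $r$ for suitable gains, however slow the non-blocking unstable zeros are (Theorem 2).
- If $\Omega<\Omega_*$, $q=1$, and $\Omega_*$ is attained by a zero with $|\arg z|\le\pi/4$, the best rate is exactly $\Omega/\Omega_*$ (Theorem 3).

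The case $\Omega=\Omega_*$ is decided only when an imaginary-axis zero attains $\Omega_*$.

Section 2 states the assumptions, and Section 3 expresses the error in the frequency domain. Section 4 proves the lower bound, and Section 5 constructs the gains. Section 6 contains comparisons and an example, and Section 7 concludes.

## 2. Preliminaries

Fix $\Omega>0$ and $T\ge0$, and put

$$
N\triangleq r+1,\quad l\triangleq n+qN,\quad A_L\triangleq\bar A-L\bar C,\quad
\mathcal I\triangleq i[-\Omega,\Omega],\quad
\mathcal R(s)\triangleq\begin{bmatrix}sI-A&-B\\C&D\end{bmatrix}.
$$

**Assumption 1.** The disturbance is smooth, with $\|\omega^{(k)}(t)\|\le\Omega^k$ for all $k\ge0$ and $t\in\mathbb R$.

**Assumption 2.** $(A,C)$ is observable and $\mathcal R(0)$ has full column rank.

Asm. 1 holds for unit sinusoids of frequency at most $\Omega$. By Taylor's formula and the Paley–Wiener–Schwartz theorem, it implies that the spectrum of $\omega$ lies in $[-\Omega,\Omega]$. By the Hautus test, Asm. 2 is equivalent to the observability of $(\bar A,\bar C)$, for any $r$.

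Under Asm. 2, a vector $(x_0,g)\in\ker\mathcal R(z)$ has $x_0=0$ if and only if $g=0$. Hence $\dim\ker\mathcal R(z)\le q$.

**Definition 1.** A point $z\in\mathbb C$ is a *zero* if $\ker\mathcal R(z)\neq\{0\}$, and a *blocking zero* if this kernel has dimension $q$. The *cut-off frequency* is

$$
\Omega_*\triangleq\min\{|z|:\ z\text{ is a zero with }\operatorname{Re}z=0,\text{ or a blocking zero with }\operatorname{Re}z>0\},
$$

with $\min\emptyset=\infty$.

There are finitely many zeros, and none is at the origin. If $q=1$, all of them are blocking.

**Definition 2.** Let $L$ be real and stabilizing, i.e. $A_L$ is Hurwitz, and put $\tilde x(t)\triangleq x(t+T)-\hat x(t+T)$. The *worst-case error* is

$$
E=E(r,L)\triangleq\sup_\omega\ \limsup_{t\to\infty}\|\tilde x(t)\|,
$$

where the supremum is over the disturbances of Asm. 1.

The error does not depend on $u$, so $u=0$ is taken throughout. The notation $a\lesssim b$ means $a\le cb$ with $c$ independent of $r$ and of the gain.

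## 3. The prediction error in the frequency domain

Let $e\triangleq\eta-\hat\eta$ and $\bar B\triangleq\mathrm{col}(0,I_q)\in\mathbb R^{l\times q}$. Since $\dot\eta=\bar A\eta+\bar B\omega^{(N)}$,

$$
\dot e=A_Le+\bar B\omega^{(N)},\qquad
\tilde x(t)=K(T)e(t)+\int_0^TK(T-\tau)\bar B\omega^{(N)}(t+\tau)\,d\tau. \tag{3}
$$

This is the decomposition of Castillo and García (2021). The transfer matrix from $\omega$ to $\tilde x$ is therefore

$$
\mathcal E(s)\triangleq s^N\big[K(T)(sI-A_L)^{-1}\bar B+\mathcal O(s)\big],\qquad
\mathcal O(s)\triangleq\int_0^TK(T-\tau)\bar Be^{s\tau}d\tau. \tag{4}
$$

**Lemma 1.** Let $L$ be stabilizing.

(a) If $(sI-A)x_0=Bg$ and $s\notin\mathrm{eig}(A_L)$, then

$$\mathcal E(s)g=e^{sT}x_0-K(T)(sI-A_L)^{-1}L(Cx_0+Dg).$$

(b) $\max_{\mathcal I}\|\mathcal E\|\le\sqrt2\,E$.

(c) If $\mathcal U$ is a fixed compact neighbourhood of $\mathcal I$ containing no eigenvalue of $A_L$, then $E\lesssim\max_{\mathcal U}\|\mathcal E\|$.

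*Proof.* (a) The signals $\omega=e^{st}g$, $x=e^{st}x_0$ and $\hat\eta=e^{st}(sI-A_L)^{-1}L(Cx_0+Dg)$ solve (1)–(2). The error $e$ is a constant vector times $e^{st}$, so (3) gives $\tilde x=e^{st}\mathcal E(s)g$. Comparing this with the definition of $\tilde x$ gives the formula.

(b) Take $\omega=\operatorname{Re}(ge^{i\nu t})$, with $g\in\mathbb C^q$, $\|g\|=1$ and $0<|\nu|\le\Omega$. The steady-state error has mean square $\|\mathcal E(i\nu)g\|^2/2$. Also, $\mathcal E(0)=0$.

(c) Fix a smooth cut-off $\vartheta$, equal to one near $[-\Omega,\Omega]$, with $i\operatorname{supp}\vartheta$ in the interior of $\mathcal U$. The spectrum of $\omega$ lies in $[-\Omega,\Omega]$, so the steady-state error is the convolution of $\omega$ with the inverse Fourier transform of $\vartheta(\nu)\mathcal E(i\nu)$. The $L^1$ norm of this kernel is at most a constant times the $C^2$ norm of $\vartheta(\nu)\mathcal E(i\nu)$. Cauchy's estimates bound the latter by a constant times $\max_{\mathcal U}\|\mathcal E\|$. ∎

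## 4. A lower bound that holds for every gain

In Lemmas 2–4, $z$ is a blocking zero with $\operatorname{Re}z>0$. Let $\chi(s)\triangleq\det(sI-A_L)$ have roots $s_1,\dots,s_l$, and define

$$
\Delta(s)\triangleq\frac{\chi(s)}{s^l}=\prod_{j=1}^l\Big(1-\frac{s_j}{s}\Big),\qquad
\sigma\triangleq\sum_{j=1}^ld(s_j),\qquad
d(\xi)\triangleq\min\{1,\,|\operatorname{Re}\xi|+|\xi|^2\}.
$$

Thus $\sigma$ counts the observer poles, with a reduced weight for those near the origin.

By Lemma 1(a), no gain can alter $\mathcal E(z)$. This constraint will be carried from $z$ to the band. Nothing is assumed about $\mathcal E$ outside the band, so a growth estimate is needed first.

**Lemma 2.** There is $c_0>0$, depending only on $z$ and $\Omega$, with the following property. If $\chi F$ is a complex polynomial of degree at most $l+k$, with $k\ge0$, then

$$
|\Delta(s)F(s)|\le(3|s|/\Omega)^k\,e^{c_0\sigma}\,|\Delta(z)|\max_{\mathcal I}|F|,\qquad |s|\ge2\Omega.
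$$

*Proof.* See Appendix A. ∎

**Lemma 3.** Let $J\subset(0,\Omega]$ be a compact interval of positive length, and put $\rho_J\triangleq\max_{\nu\in J}|\Delta(i\nu)/\Delta(z)|$. There are arbitrarily small $\gamma\in(0,1)$ such that, for all $r$ and all stabilizing $L$,

$$
1\lesssim\big(\rho_JE^q\big)^{1-\gamma}\big(e^{c_0\sigma}(1+E)^q\big)^{\gamma}. \tag{5}
$$

The implied constant may depend on $J$ and $\gamma$.

*Proof.* Since $z$ is blocking, there is $X\in\mathbb C^{n\times q}$ of rank $q$ with $\mathcal R(z)\,\mathrm{col}(X,I_q)=0$. Fix $M$ with $MX=I_q$. Lemma 1(a) gives $M\mathcal E(z)=e^{zT}I_q$. By (4) and Schur's formula,

$$
H(s)\triangleq s^n\Delta(s)\det M\mathcal E(s)=\det\begin{bmatrix}sI-A_L&-\bar B\\MK(T)&M\mathcal O(s)\end{bmatrix},
$$

so $H$ is entire. The value of $M\mathcal E(z)$ and Lemma 1(b) give

$$
|\Delta(z)|\lesssim|H(z)|,\qquad \max_{iJ}|H|\lesssim\rho_JE^q|\Delta(z)|. \tag{6}
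$$

To bound $H$ on a large circle, put $\chi_A\triangleq\det(sI-A)$ and

$$
P_1\triangleq M\operatorname{adj}(sI-A)B,\qquad
P_2\triangleq C\operatorname{adj}(sI-A)B+\chi_AD,\qquad
F\triangleq MK(T)(sI-A_L)^{-1}LP_2 .
$$

Lemma 1(a) gives $\chi_AM\mathcal E=e^{sT}P_1-F$. Hence $\|F\|\lesssim1+E$ on $\mathcal I$.

Write $\det(\zeta P_1-F)=\sum_{k=0}^q\zeta^kF_k(s)$. Then $|F_k|\lesssim(1+E)^q$ on $\mathcal I$, and $F_k=O(s^{nq})$ at infinity. Moreover, each $\chi F_k$ is a polynomial, because

$$
\chi\det(\zeta P_1-F)=\det\begin{bmatrix}sI-A_L&LP_2\\MK(T)&\zeta P_1\end{bmatrix}.
$$

Fix $R$ larger than $2\Omega$, $|z|$ and $\|A\|$. Applying Lemma 2 to each term of $H=s^n\chi_A^{-q}\sum_ke^{ksT}\Delta F_k$ yields

$$
\max_{|s|=R}|H|\lesssim e^{c_0\sigma}(1+E)^q|\Delta(z)|. \tag{7}
$$

The implied constant depends on $R$, but $c_0$ does not.

Let $\gamma$ be the harmonic measure of the circle $|s|=R$, seen from $z$, in the domain $\{|s|<R\}\setminus iJ$. The two-constants theorem (Ransford, 1995) gives

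$$|H(z)|\le\big(\max_{iJ}|H|\big)^{1-\gamma}\big(\max_{|s|=R}|H|\big)^\gamma .$$

Together with (6)–(7), this proves (5).

Finally, let $g_J$ be the Green function of the complement of $iJ$ with pole at infinity. By the maximum principle, $\gamma\le g_J(z)/\min_{|s|=R}g_J(s)$, which tends to zero as $R\to\infty$. ∎

The next lemma shows that stability alone makes $\rho_J$ small just above the frequency $|z|$.

**Lemma 4.** If $|z|<\Omega$, there are $J$ and $c_1>0$ such that $\rho_J\le e^{-c_1\sigma}$ for all $r$ and all stabilizing $L$.

*Proof.* As $z$ is not imaginary, $\operatorname{Re}z^{-2}>-|z|^{-2}$. Hence $J\subset(|z|,\Omega)$ can be chosen so that $\nu^{-2}+\operatorname{Re}z^{-2}>0$ for $\nu\in J$. Since $\chi$ is real,

$$
\Big|\frac{\Delta(i\nu)}{\Delta(z)}\Big|^2=\prod_{j=1}^l|f_\nu(s_j)|,\qquad
f_\nu(\xi)\triangleq\frac{1+\xi^2/\nu^2}{(1-\xi/z)(1-\xi/\bar z)}. \tag{8}
$$

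For real $b$, one has $|f_\nu(ib)|=|1-b^2/\nu^2|\,/\,|1+b^2/z^2|$. If $b\ne0$ and $\nu\in J$, then

$$
|1+b^2/z^2|^2-(1-b^2/\nu^2)^2=2b^2(\nu^{-2}+\operatorname{Re}z^{-2})+b^4(|z|^{-4}-\nu^{-4})>0.
$$

Also $f_\nu(\infty)=|z|^2/\nu^2<1$. By the maximum principle, $|f_\nu|<1$ on the closed left half-plane, infinity included, except at $\xi=0$. Near that point,

$$
\log|f_\nu(\xi)|=2\operatorname{Re}(z^{-1})\operatorname{Re}\xi+(\nu^{-2}+\operatorname{Re}z^{-2})\big(2(\operatorname{Re}\xi)^2-|\xi|^2\big)+O(|\xi|^3),
$$

uniformly for $\nu\in J$.

Use this expansion near the origin and compactness elsewhere. They give $c_1>0$ with $\log|f_\nu(\xi)|\le-2c_1d(\xi)$ for all $\operatorname{Re}\xi\le0$ and $\nu\in J$. Substitution in (8) ends the proof. ∎

These estimates lead to the first main result.

**Theorem 1.** Let Assumptions 1–2 hold and let $T\ge0$. In each case below there is $c>0$ such that the bound holds for all $r\ge0$ and all stabilizing $L$.

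(i) If some zero has $\operatorname{Re}z=0$ and $|z|\le\Omega$, then $E(r,L)\ge c$.

(ii) If some blocking zero has $\operatorname{Re}z>0$ and $|z|<\Omega$, then $E(r,L)\ge c\,e^{c\sigma}$.

In particular, $\inf_{r,L}E(r,L)>0$ whenever $\Omega>\Omega_*$.

*Proof.* (i) Take $(x_0,g)\in\ker\mathcal R(z)$ with $\|g\|=1$. Lemma 1(a)–(b) gives $E\ge\|x_0\|/\sqrt2>0$.

(ii) Take $J$ from Lemma 4. In Lemma 3, take $\gamma$ so small that $c_2\triangleq c_1(1-\gamma)-c_0\gamma>0$. Then

$$
e^{c_2\sigma/q}\lesssim E^{1-\gamma}(1+E)^\gamma\le2\max\{E,E^{1-\gamma}\}.
$$

Whichever term is the larger, $e^{c_2\sigma/q}\lesssim E$. ∎

**Remark 1.** A decay rate $\delta_0>0$, as imposed by the LMIs of Castillo and García (2021), gives $\sigma\ge l\min\{1,\delta_0\}$. In case (ii), every sequence of designs with a fixed decay rate therefore diverges geometrically in $r$.

## 5. An observer design below the cut-off

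Let now $\Omega<\Omega_*$. Choose $\varrho\in(\Omega,\Omega_*)$ such that the circle $\Gamma\triangleq\{|s|=\varrho\}$ contains no zero. Put $\beta(s)\triangleq s/(s+\lambda)$, with $\lambda>2\varrho$ so large that

$$
\max_{\mathcal I}|\beta|=\frac{\Omega}{\sqrt{\Omega^2+\lambda^2}}<\frac{\varrho}{\varrho+\lambda}=\min_\Gamma|\beta|. \tag{9}
$$

Note that $|\beta|<1$ on and inside $\Gamma$.

### 5.1. From polynomial matrices to observer gains

The following structural result is standard (Morse, 1973; Chen, Lin and Shamash, 2004, Ch. 5). If $\mathcal R(s)$ has full column normal rank, an output injection and changes of state and output coordinates bring $(A,B,C,D)$ to the form

$$
\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\quad
\begin{bmatrix}B_1\\0\end{bmatrix},\quad
\begin{bmatrix}C_{11}&C_{12}\\0&C_{22}\end{bmatrix},\quad
\begin{bmatrix}D_1\\0\end{bmatrix}.
$$

Here $C_{11}$ has $q$ rows, $(A_{22},C_{22})$ is observable, and some blocks may be empty.

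By Asm. 2, $(A_{11},C_{11})$ is observable too. A further block-diagonal injection places all eigenvalues at $-\lambda$, and the last $p-q$ rows of the transfer matrix remain zero.

In the original coordinates, this gives real matrices $L_0\in\mathbb R^{n\times p}$ and $S\in\mathbb R^{q\times p}$. With

$$
A_0\triangleq A-L_0C,\qquad B_0\triangleq B-L_0D,\qquad G(s)\triangleq S\big[D+C(sI-A_0)^{-1}B_0\big],
$$

they satisfy $\mathrm{eig}(A_0)=\{-\lambda\}$ and $\dim\ker G(z)=\dim\ker\mathcal R(z)$ for all $z\ne-\lambda$. The square matrix $G$ is a real polynomial in $\beta$. Define

$$
Y(s)\triangleq\begin{bmatrix}(sI-A_0)^{-1}B_0\\I_q\end{bmatrix}G(s)^{-1}.
$$

Inside $\Gamma$, the poles of $Y$ lie at zeros of the system.

Let $w$ be a column of polynomials in $1/s$. Denote by $P_w$ the sum of the principal parts of $Yw$ at the zeros inside $\Gamma$, and put

$$
\mu(w)\triangleq\max_\Gamma\big(\|w\|+\|P_w\|\big).
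$$

Finally, let $\mathcal U_0$ be a compact neighbourhood of $\mathcal I$ that lies inside $\Gamma$ and contains no zero.

**Lemma 5.** Let $W$ be a real $q\times q$ polynomial in $1/s$ of degree at most $N$. Suppose that $s^{qN}\det W$ is Hurwitz of degree $qN$. Then there is a real gain $L$, independent of $T$, for which $\chi$ is a constant multiple of $(s+\lambda)^ns^{qN}\det W$ and

$$
\|\mathcal E(s)\|\lesssim\sum_{j=1}^q\mu(w_j)\,\|\tilde w_j(s)\|,\qquad s\in\mathcal U_0\setminus\mathrm{eig}(A_L). \tag{10}
$$

Here $w_j$ is the $j$th column of $W$ and $\tilde w_j$ is the $j$th row of $W^{-1}$. The implied constant is independent of $N$ and $W$.

*Proof.* Suppose first that $W(\infty)=I$. Let $V=\mathrm{col}(\Xi,\Lambda)$ be the principal part of $YW$ at the origin, with $\Xi=\sum_{k=1}^N\Xi_ks^{-k}$ and $\Lambda=\sum_{k=1}^N\Lambda_ks^{-k}$. Taking principal parts in $[sI-A_0\ \ {-B_0}]\,YW=0$ and $S[C\ \ D]\,YW=W$ gives

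$$
(sI-A_0)\Xi=\Xi_1+B_0\Lambda,\qquad S[C\ \ D]V=W-I. \tag{11}
$$

Define the gain by

$$
\tilde L\triangleq\mathrm{col}(\Xi_1,\Lambda_1,\dots,\Lambda_N),\qquad L\triangleq\mathrm{col}(L_0,0)+\tilde LS .
$$

Put $\bar A_0\triangleq\bar A-\mathrm{col}(L_0,0)\bar C$ and $Q\triangleq\mathrm{diag}(I_n,\Pi)$. Then $A_L=\bar A_0-\tilde LS\bar C$ and $\bar C=[C\ \ D]Q$. By (11) and the form of $\Psi$,

$$
Q(sI-\bar A_0)^{-1}\tilde L=V,\qquad
s^NQ(sI-\bar A_0)^{-1}\bar B=YG,\qquad
I+S\bar C(sI-\bar A_0)^{-1}\tilde L=W .
$$

The last identity gives the formula for $\chi$. The matrix inversion lemma gives

$$
Z\triangleq s^NQ(sI-A_L)^{-1}\bar B=(YW-V)W^{-1}G,\qquad S[C\ \ D]Z=W^{-1}G .
$$

Next, write the first equation of (3) as $\dot e=\bar Ae-L\bar Ce+\bar B\omega^{(N)}$. Variation of constants on $[t,t+T]$ shows that

$$
\tilde x(t)=K(0)e(t+T)+\int_0^TK(T-\tau)L\bar Ce(t+\tau)\,d\tau .
$$

Since $Z$ is the transfer matrix from $\omega$ to $Qe$,

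$$
\mathcal E=\Big\{\Theta\,(YW-V)+\int_0^Te^{s\tau}K(T-\tau)\tilde L\,d\tau\Big\}W^{-1}G, \tag{12}
$$

where $\Theta(s)\triangleq e^{sT}[I_n\ \ 0]+\int_0^Te^{s\tau}e^{A(T-\tau)}d\tau\,L_0[C\ \ D]$ is a fixed entire matrix.

The $j$th column inside the braces is obtained from $w_j$ by a linear map that does not depend on $j$. The right side of (12) is therefore unchanged when $W$ is multiplied on the right by an invertible constant matrix. In general $W(\infty)$ is invertible, by the degree hypothesis. So (12) remains valid if $L$ is built from $WW(\infty)^{-1}$.

It remains to bound the column belonging to $w=w_j$. The function $Yw-P_w$ is analytic for $0<|s|\le\varrho$ and has the same principal part at the origin as $Yw$. Its Laurent coefficients satisfy $\|y_k\|\lesssim\mu(w)\varrho^{-k}$, uniformly in $k\in\mathbb Z$.

The column of $YW-V$ is $P_w+\sum_{k\ge0}y_ks^k$. The function $P_w$ ranges over a fixed finite-dimensional space of rational functions without poles in $\mathcal U_0$. Hence this column is $\lesssim\mu(w)$ on $\mathcal U_0$. Finally,

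$$
K(\tau)\tilde L=e^{A\tau}\Xi_1+\sum_{k=1}^N\int_0^\tau e^{A(\tau-t)}B\Lambda_k\frac{t^{k-1}}{(k-1)!}\,dt .
$$

For $\tau\le T$, its $j$th column is $\lesssim\mu(w)\sum_{k\ge0}(\varrho T)^k/k!\lesssim\mu(w)$. This proves (10). ∎

### 5.2. Choice of the polynomial matrix

Let $\pi_+$ and $\pi_-$ be the monic real polynomials whose roots are the zeros of $\det G$ inside $\Gamma$, with multiplicity, in the right and left half-planes. Since $\varrho<\Omega_*$, no zero inside $\Gamma$ is imaginary, and $G(z)\ne0$ at each root of $\pi_+$.

Call a column $b$ of polynomials in $\beta$ *regular* if $Yb$ is analytic at the roots of $\pi_+$. A regular column can be multiplied by a high power of $1/\beta$ without creating a principal part at those roots. The design uses one such column to correct all the others in turn. It needs two ingredients.

*A regular column.* Choose a nonzero $g\in\mathbb R^q$ with $G(z)g\neq0$ at every root of $\pi_+$. This only requires avoiding finitely many proper subspaces. Let $b_0$ be $Gg$ divided by the greatest common divisor of its entries in $\mathbb R[\beta]$. That divisor does not vanish at the roots of $\pi_+$, so $b_0$ is regular.

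The entries of $b_0$ are coprime, so it can be completed to a unimodular matrix $[a_1\ \cdots\ a_{q-1}\ b_0]$ over $\mathbb R[\beta]$. Let $d_0$ be the degree of this matrix.

*An interpolating polynomial.* There is $\phi\in\mathbb R[\beta]$ such that

$$
|\phi|<1\ \text{ on }\mathcal I,\qquad (\beta\phi-1)/\pi_+\ \text{ is analytic inside }\Gamma. \tag{13}
$$

To see this, write $\pi_+(s)/(s+\lambda)^{\deg\pi_+}=\tilde\pi(\beta)$. The polynomial $\tilde\pi$ has no root on the circular arc $\beta(\mathcal I)$, which contains the origin. Put $\phi_0\triangleq(1-\tilde\pi/\tilde\pi(0))/\beta$. For every polynomial $\psi$, the choice $\phi=\phi_0-\tilde\pi\psi$ has the second property in (13).

By Runge's theorem, $\psi$ can approximate $\phi_0/\tilde\pi$ uniformly on the arc, which gives the first property. The arc is symmetric about the real axis, so $\psi$ can be taken real.

By (9) and (13), $\mathcal U_0$ may be chosen so small that $|\phi|\le1$ on it and

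$$
\theta\triangleq\beta_0/\beta_1<1,\qquad\text{where }\ \beta_0\triangleq\max_{\mathcal U_0}|\beta|,\quad\beta_1\triangleq\min_\Gamma|\beta| .
$$

*The recursion.* Let $n_-\triangleq\deg\pi_-$ and $m\triangleq N-n_-$. For some $\epsilon\in(0,1)$, put $k_0\triangleq0$ and $k_j\triangleq\lfloor\epsilon^{q-j}m\rfloor$ for $1\le j\le q$. For $j=1,\dots,q-1$, define

$$
[\,v_j\ \ b_j\,]\triangleq[\,a_j\ \ b_{j-1}\,]
\begin{bmatrix}\beta^{k_j}&(\beta\phi)^{k_j}-1\\1&\phi^{k_j}\end{bmatrix}, \tag{14}
$$

and set $v_q\triangleq b_{q-1}$. By (13) and induction, every $b_j$ is regular.

The $2\times2$ matrix in (14) has determinant one, and its entries are bounded by two on $\mathcal U_0$. So $[v_1\cdots v_q]$ has a constant nonzero determinant, and its inverse is bounded on $\mathcal U_0$ uniformly in $m$.

The $k_j$ are nondecreasing. Induction in (14) therefore gives $c_3>0$, independent of $\epsilon$ and $m$, such that

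$$
\deg b_j\le c_3(1+k_j),\qquad\max_\Gamma\|b_j\|\le e^{c_3(1+k_j)} .
$$

Fix $\epsilon$ so small that $c_3\epsilon<1$ and $\theta_1\triangleq\theta e^{c_3\epsilon}<1$. Put $N_j\triangleq k_j+d_0$ for $j<q$, and $N_q\triangleq m$. Since $k_{j-1}\le\epsilon(k_j+1)$, all large $m$ satisfy

$$
\deg v_j\le N_j\le m,\qquad\max_\Gamma\|v_j\|\lesssim e^{c_3\epsilon k_j}. \tag{15}
$$

For a small $\delta>0$, to be fixed below, let $W$ have the columns

$$
w_j\triangleq\frac{\pi_-(s)}{s^{n_-}}\Big(1+\frac\delta s\Big)^{m-N_j}\beta^{-N_j}\,v_j,\qquad j=1,\dots,q. \tag{16}
$$

This choice gives the second main result.

**Theorem 2.** Let Assumptions 1–2 hold and let $\Omega<\Omega_*$. There are $\lambda,\delta>0$, $\theta_*\in(0,1)$ and, for all large $r$, real gains $L_r$, all independent of $T$, with the following properties. Every eigenvalue of $\bar A-L_r\bar C$ is $-\lambda$, $-\delta$ or a zero with negative real part. For each $T\ge0$ there is $c_T$ such that

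$$E(r,L_r)\le c_T\,\theta_*^{\,r}.$$

*Proof.* Since $1/\beta=1+\lambda/s$, (15) shows that $W$ is a polynomial in $1/s$ of degree at most $N$. Moreover, $s^{qN}\det W$ is a nonzero constant times

$$
\pi_-(s)^q\prod_{j=1}^q(s+\lambda)^{N_j}(s+\delta)^{m-N_j},
$$

which is Hurwitz of degree $qN$. Lemma 5 gives a gain $L_r$ with the stated eigenvalues.

Let $\mathcal U\triangleq\mathcal U_0\cap\{\operatorname{Re}s\ge-\delta/2\}$. This neighbourhood of $\mathcal I$ contains no eigenvalue, and $|s/(s+\delta)|\le1$ on it. Hence the rows of $W^{-1}$ satisfy

$$
\max_{\mathcal U}\|\tilde w_j\|\lesssim\beta_0^{N_j}. \tag{17}
$$

Consider now the columns. Because of the factor $\pi_-$, no $Yw_j$ has a pole at a root of $\pi_-$. As $v_q$ is regular, $P_{w_q}=0$. For $j<q$,

$$
\beta^{-N_j}v_j=\beta^{-d_0}a_j+\beta^{-N_j}b_{j-1},
$$

and $b_{j-1}$ is regular. Only the first term contributes to $P_{w_j}$, and that term does not depend on $m$.

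Use Cauchy's formula on fixed small circles around the roots of $\pi_+$, together with $|1+\delta/s|\le e^{\delta/|s|}$. This gives $\max_\Gamma\|P_{w_j}\|\lesssim e^{c_4\delta m}$, with $c_4\ge1/\varrho$ independent of $\delta$. By (15)–(16),

$$
\mu(w_j)\lesssim e^{c_4\delta m}\,e^{c_3\epsilon k_j}\,\beta_1^{-N_j}. \tag{18}
$$

Lemma 1(c), (10), (17) and (18) now yield

$$
E(r,L_r)\lesssim e^{c_4\delta m}\sum_{j=1}^q\theta_1^{k_j}\lesssim\big(e^{c_4\delta}\,\theta_1^{\,\epsilon^{q-1}}\big)^m .
$$

For small $\delta$, the last base is less than one. Since $m=r+1-n_-$, the claim follows. ∎

### 5.3. The best rate, and the effect of a dummy channel

For $q=1$ there is no recursion, and (16) reduces to a constant multiple of $\pi_-(s)s^{-n_-}(1+\lambda/s)^m$. When the critical zero lies in a sector around the positive real axis, designs of this form approach the best possible rate.

**Theorem 3.** Let Assumptions 1–2 hold, with $q=1$ and $\Omega<\Omega_*$. Suppose that some zero $z$ has $|z|=\Omega_*$ and $|\arg z|\le\pi/4$. Then, for every $T\ge0$,

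$$
\lim_{r\to\infty}\Big(\inf_LE(r,L)\Big)^{1/r}=\frac{\Omega}{\Omega_*},
$$

where the infimum is over stabilizing gains.

*Proof.* Here $\mu(w_1)\lesssim\beta_1^{-m}$, so (10), (17) and Lemma 1(c) give $E\lesssim\theta^m$. By (9), $\theta$ is arbitrarily close to $\Omega/\Omega_*$ if $\varrho$ is close to $\Omega_*$, $\lambda$ is large and $\mathcal U_0$ is small.

Conversely, $\operatorname{Re}z^{-2}\ge0$ implies $|1+b^2/z^2|\ge\max\{1,b^2/|z|^2\}$ for real $b$. Also $|1-b^2/\nu^2|\le\max\{1,b^2/\nu^2\}$. For $0<\nu<|z|$, it follows that $|f_\nu|\le|z|^2/\nu^2$ on the imaginary axis, and hence in the left half-plane.

Take $J=[\Omega',\Omega]$ with $0<\Omega'<\Omega$. By (8), $\rho_J\le(\Omega_*/\Omega')^l$. Since $\sigma\le l$, (5) shows that every stabilizing gain with $E\le1$ satisfies

$$
\Big(\frac{\Omega'}{\Omega_*}\,e^{-c_0\gamma/(1-\gamma)}\Big)^l\lesssim E .
$$

Take $r$th roots and let $r\to\infty$. Then let $\gamma\to0$, and finally $\Omega'\to\Omega$. ∎

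Let $\Omega_0\ge\Omega_*$ be the least modulus of an imaginary-axis zero, with $\Omega_0=\infty$ if there is none. Adding a *dummy channel* means building (2) for the matrices

$$A,\qquad[B\ \ 0],\qquad\mathrm{col}(C,0),\qquad\mathrm{diag}(D,1),$$

and feeding it with the measurement $\mathrm{col}(y,0)$. This adds $r+1$ observer states and needs no new sensor.

**Corollary 1.** Let Assumptions 1–2 hold. If $\Omega<\Omega_0$, the predictor with one dummy channel has gains for which $E$ decays geometrically in $r$. If $\Omega\ge\Omega_0$, the worst-case error over disturbances and initial states has a positive lower bound common to all predictors driven by $y$ and $u$, linear or not.

*Proof.* The enlarged system matrix is $\mathrm{diag}(\mathcal R(s),1)$. It satisfies Asm. 2 and has the same zeros. Its kernels have dimension at most $q<q+1$, so no zero is blocking. Theorem 2 applies with cut-off $\Omega_0$.

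If $\Omega\ge\Omega_0$, take $z=i\Omega_0$ and $(x_0,g)\in\ker\mathcal R(z)$ with $\|g\|=1$. The trajectories $\omega=\pm\operatorname{Re}(ge^{zt})$, $x=\pm\operatorname{Re}(x_0e^{zt})$ both produce $y\equiv0$. On one of them, any predictor has $\limsup_{t\to\infty}\|\tilde x(t)\|\ge\|x_0\|/\sqrt2$. ∎

## 6. Comparisons

The closest limitations in the literature come from Poisson integrals. They were developed for feedback by Freudenberg and Looze (1985), for filtering in Seron et al. (1997), and for disturbance observers by Sariyildiz et al. (2018). The interpolation constraint at a zero, used in Lemma 3, belongs to that theory.

Those bounds trade accuracy inside the band against amplification outside it. They give no positive error floor when the amplification is unrestricted. Theorem 1 imposes no such restriction. By Corollary 1, the floor in its case (ii) is due to the structure of (2) whenever the band contains no zero.

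On the constructive side, several recent disturbance observers assume that there are no zeros (Chen et al., 2022) or only stable ones (Kim and Berger, 2026). Feng and Guo (2020) allow unstable zeros when the disturbance dynamics are known. Their gain is built in two stages, as in Lemma 5. Theorem 2 allows unstable zeros and needs only a bandwidth below $\Omega_*$. The special role of blocking zeros has a precedent in strong stabilization (Youla et al., 1974).

### 6.1. Numerical example

Take the plant used by Castillo and García (2021),

$$
A=\begin{bmatrix}0&1\\-9&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad D=0 .
$$

With $y=x$ there are no zeros, so $\Omega_*=\infty$.

With the single sensor $y=x_2-3x_1$, the transfer function is $(s-3)/(s^2-3s+9)$, and $\Omega_*=3$. For $T=0$, the first entry of $\mathcal E$ can be found for every gain. The first error coordinate satisfies $\dot e_1=3e_1+(1-L_1)\bar Ce$, where $L_1$ is the first entry of $L$. The transfer function from $\omega$ to $\bar Ce$ is $(s-3)s^N/\chi(s)$. Lemma 1(a) gives $\mathcal E_1(3)=1/9$, so

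$$
\mathcal E_1(s)=\frac19\Big(\frac s3\Big)^{r+1}\frac{\chi(3)}{\chi(s)}. \tag{19}
$$

Table 1 evaluates (19) at the three frequencies used in that paper.

| $r$ | $\nu=0.5$ | $\nu=2$ | $\nu=4$ |
|---|---|---|---|
| 3 | $1.3\cdot10^{-4}$ | $3.4\cdot10^{-2}$ | $0.53$ |
| 7 | $1.4\cdot10^{-7}$ | $8.8\cdot10^{-3}$ | $2.2$ |
| 15 | $1.4\cdot10^{-13}$ | $6.1\cdot10^{-4}$ | $37$ |

*Table 1. Values of $|\mathcal E_1(i\nu)|$, with all observer poles at $-40$.*

No pole placement makes the last column tend to zero. Indeed, (19) gives $|\mathcal E_1(4i)|=|\Delta(3)/\Delta(4i)|/16$. By the proof of Lemma 4, this is at least $1/16$ for every order and every stabilizing gain.

Now take two independent copies of the plant, each with its own disturbance and sensor. If both sensors have their zero at $3$, that zero is blocking and $\Omega_*=3$. If the second sensor is changed to $x_2-3.1x_1$, neither zero is blocking and $\Omega_*=\infty$. Separate observers are then limited to $3$ and $3.1$ rad/s. One observer with coupled gains can be made to converge for any prescribed bandwidth.

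## 7. Conclusions

With an exact model, noise-free measurements and an observable augmented state, raising the order of the predictor (2) removes the steady-state error for bandwidths below $\Omega_*$ and cannot do so above it. The cut-off is the same for every horizon. Among right-half-plane zeros, only the blocking ones matter, and one dummy channel removes their effect.

The designs of Section 5 control the error inside the band only. When an unstable zero is present, the Poisson trade-off still forces the out-of-band gain to grow as that error shrinks, so measurement noise will limit the useful order. The best order under noise is not determined here. The case $\Omega=\Omega_*<\Omega_0$ also remains open in general.

## Appendix A. Proof of Lemma 2

The first step is the classical Bernstein–Walsh argument for rational functions with prescribed poles (Walsh, 1969).

Let $\alpha=\varphi(s)$ be the conformal map from the complement of $\mathcal I$ in the Riemann sphere onto the unit disc, defined by $s=\frac\Omega2(\alpha^{-1}-\alpha)$. It satisfies

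$$
2|s|/\Omega-1\le|\varphi(s)|^{-1}\le2|s|/\Omega+1. \tag{A.1}
$$

Put $\alpha_j\triangleq\varphi(s_j)$. The function

$$\alpha^kF\prod_{j=1}^l\frac{\alpha_j-\alpha}{1-\bar\alpha_j\alpha}$$

is analytic in the closed disc and has modulus $|F|$ on the unit circle. It is therefore bounded by $\max_{\mathcal I}|F|$. Moreover,

$$
1-\frac{s_j}{s}=\frac{(\alpha_j-\alpha)(1+\alpha\alpha_j)}{\alpha_j(1-\alpha^2)} .
$$

The $\alpha_j$ are symmetric under conjugation, so

$$
|\Delta(s)F(s)|\le|\alpha|^{-k}\max_{\mathcal I}|F|\prod_{j=1}^l\frac{|1-\alpha^2\alpha_j^2|}{|\alpha_j|\,|1-\alpha^2|}
=|\alpha|^{-k}\max_{\mathcal I}|F|\;|\Delta(z)|\prod_{j=1}^l|\kappa(s_j)|^{1/2}, \tag{A.2}
$$

where

$$
\kappa(\xi)\triangleq\frac{\big(1-\alpha^2\varphi(\xi)^2\big)\big(1-\bar\alpha^2\varphi(\xi)^2\big)}{\varphi(\xi)^2\,|1-\alpha^2|^2\,(1-\xi/z)(1-\xi/\bar z)} .
$$

For $|s|\ge2\Omega$, (A.1) gives $|\alpha|\le1/3$ and $|\alpha|^{-1}\le3|s|/\Omega$. It thus suffices to prove that

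$$
\log|\kappa(\xi)|\le2c_0\,d(\xi)\qquad\text{for }\operatorname{Re}\xi<0,\ |\alpha|\le1/3. \tag{A.3}
$$

In the left half-plane, $|1-\xi/z|$ and $|1-\xi/\bar z|$ are at least a constant times $1+|\xi|$. By (A.1), $\kappa$ is uniformly bounded there. This proves (A.3) outside any fixed neighbourhood of the origin.

Near the origin, the restriction of $\varphi$ to the left half-plane is $-\xi/\Omega-\sqrt{1+\xi^2/\Omega^2}$. It continues analytically across $\xi=0$, with real Taylor coefficients and value $-1$. Hence $\kappa(\xi)=1+\kappa_1\xi+O(|\xi|^2)$, uniformly for $|\alpha|\le1/3$, with $\kappa_1$ real and bounded. It follows that $\log|\kappa(\xi)|=\kappa_1\operatorname{Re}\xi+O(|\xi|^2)$, which proves (A.3) near the origin. ∎
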